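# Exact Minimax Best Arm Identification with a Fixed Budget Requires Unboundedly Many Stages

Claude

*Autonomous unpublished manuscript*

## Abstract

We study fixed-budget *best arm identification* (BAI) under the worst-case expected simple regret, with a fixed number $K$ of arms and unequal, unknown variances. For two arms, the Neyman allocation is known to attain the exact asymptotic minimax constant. We show that this simplicity ends at two arms.

First, we express the exact constant as the value of a Gaussian sampling game. We give one strategy that attains it for every variance profile and every set of arms contending to be best.

Our main result is that when three arms contend, every strategy with a bounded number of stages has a strictly larger constant. This holds for all variances and for all rules that choose the stage sizes, the allocations and the recommendation. Hence, for every $K\ge3$, local asymptotic minimax optimality is attainable if and only if the number of stages is allowed to tend to infinity. We also prove that no deterministic target allocation ratio is minimax optimal when three or more arms contend.

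## 1 Introduction

In fixed-budget BAI, an experimenter distributes $T$ observations over $K$ treatment arms and then recommends one arm. The expected simple regret is the expected shortfall of the recommended mean from the best mean. Its worst case is of order $T^{-1/2}$ (Bubeck et al., 2011), so competing designs are distinguished by the constant in front of this rate.

Kato, Imaizumi, Ishihara and Kitagawa (2023) asked how this constant depends on the variances, and which strategy attains it. Their TS-HIR strategy estimates the variances in a first stage and follows a target allocation ratio in a second. Without contexts, the target is proportional to the standard deviations for $K=2$ and to the variances for $K\ge3$. Their upper and lower bounds agree up to numerical and logarithmic factors. For $K=2$, Adusumilli (2022) proved that the standard-deviation (Neyman) allocation is optimal, constant included.

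It is natural to hope that the right target ratio would close the gap for $K\ge3$. Failing that, a few more stages might do so, since two suffice for efficient estimation of treatment effects (Hahn et al., 2011; Armstrong, 2022). We prove that both hopes are false for every variance profile, and we give a strategy that does close the gap.

The difficulty is that neither the optimal strategy nor the least favorable prior is explicit for $K\ge3$. We therefore work with an arbitrary prior on the differences of means. For three arms, we show that if finitely many stages are Bayes optimal, then they can be merged into one. A one-stage optimum in turn splits into two-arm problems, whose regret is too small for the prior to be least favorable.

Our contributions are:

1. the exact minimax constant, and a strategy that attains it over a nonparametric class with unknown variances (Theorems 3.3 and 5.1);
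2. strict suboptimality of every bounded number of stages when three arms contend (Theorem 3.4);
3. strict suboptimality of every target allocation ratio when three or more arms contend (Theorem 3.5).

**Organization.** Section 2 sets up the problem and Section 3 states the lower bounds. Sections 4 and 5 present the strategy and its optimality. Section 6 discusses related work. Proofs are in the appendices.

## 2 Problem Setting

Arm $a\in[K]$ produces i.i.d. outcomes with mean $\mu_a$, independently of the other arms. There is no contextual information. A *strategy* $\delta$ draws $T$ outcomes sequentially and recommends an arm $\hat a$. It may randomize and may depend on $T$.

Fix $\sigma\in(0,\infty)^K$, $M\ge3\max_a\sigma_a^4$ and $\gamma>0$. For $A\subseteq[K]$ with $|A|\ge2$, let $\mathcal P_A$ be the class of bandit models in which

- arm $a$ has variance at most $\sigma_a^2$ and fourth central moment at most $M$;
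- $\mu_a\le\max_b\mu_b-\gamma$ for $a\notin A$.

Thus $A$ is the set of *contending* arms, and $A=[K]$ leaves the means unrestricted. Our criterion is
$$\mathcal R_T(\delta,A)=\sqrt T\sup_{P\in\mathcal P_A}\mathbb E_P\Big[\max_a\mu_a-\mu_{\hat a}\Big].$$

A strategy has *at most $B$ stages* if its draws form at most $B$ batches, with the number of draws of each arm fixed at the start of each batch. These numbers, and hence the batch sizes, may depend arbitrarily on earlier batches.

A strategy *has a target allocation ratio on $A$* if its sampling proportions converge in probability to constants under some Gaussian model with variances $\sigma_a^2$, a common mean $\theta$ on $A$, and means below $\theta-\gamma$ elsewhere. TS-HIR has this property.

**Notation.** Let $e_a$ be the coordinate vectors, $\mathbf 1$ the all-ones vector, and $\sigma_A=(\sigma_a)_{a\in A}$. Products, square roots and inequalities of vectors are coordinatewise. For $u\ge0$, write $\|u\|=\sum_a\sigma_a^2u_a$. The symbol $\xi$ denotes a standard normal variable or vector, and $\Phi$ the normal distribution function.

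## 3 Lower Bounds for the Worst-case Expected Simple Regret

### 3.1 Recap: Two Arms

Put $\kappa=\max_{x\ge0}x\Phi(-x)\approx0.170$. For two arms, the exact constant is $\kappa(\sigma_1+\sigma_2)$. With known variances, one stage attains it (Adusumilli, 2022).

### 3.2 The Gaussian Sampling Game

**Definition 3.1.** A *$B$-stage design with budget $t$* successively chooses $u^1,\dots,u^B\in[0,\infty)^K$ with $\sum_k\|u^k\|=t$. After choosing $u^k$, it observes independent variables $\mathcal N(\mu_au_a^k,u_a^k)$, $a\in[K]$. Finally it recommends $\hat a$. All choices may be randomized and may depend on the past. The *risk* of a design $D$ is $R_D(\mu)=\mathbb E_\mu[\max_a\mu_a-\mu_{\hat a}]$.

The budget is $1$ unless stated otherwise. Define
$$c_B(\sigma)=\inf_{D\text{ with }B\text{ stages}}\ \sup_{\mu\in\mathbb R^K}R_D(\mu),\qquad c(\sigma)=\inf_Bc_B(\sigma).$$

The constant $c(\sigma)$ is determined to any accuracy by a finite-horizon problem. Let $r_n(\sigma)$ be the minimax simple regret with $n$ sequential draws from Gaussian arms with variances $\sigma_a^2$ and unrestricted means.

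**Proposition 3.2.** For $n>K$,
$$\sqrt{n-K}\,r_n(\sigma)\le c(\sigma)\le c_n(\sigma)\le\sqrt n\,r_n(\sigma).$$
In particular, $c_B(\sigma)\le c(\sigma)\sqrt{B/(B-K)}$ for $B>K$.

### 3.3 Lower Bounds from the Game

**Theorem 3.3.**

1. Every strategy satisfies $\mathcal R_T(\delta,A)\ge c(\sigma_A)$ for every $T$.
2. A strategy with at most $B$ stages satisfies $\mathcal R_T(\delta,A)\ge c_B(\sigma_A)$ for every $T$.
3. A strategy with a target allocation ratio on $A$ satisfies $\liminf_T\mathcal R_T(\delta,A)\ge c_1(\sigma_A)$.

### 3.4 Strict Gaps beyond Two Arms

For two arms, these three bounds coincide. Our main results separate them.

**Theorem 3.4 (No bounded number of stages is optimal).** For every $\sigma\in(0,\infty)^3$ and every $B$,
$$c_B(\sigma)>c(\sigma).$$

**Theorem 3.5 (No target allocation ratio is optimal).** For every $K\ge3$ and every $\sigma\in(0,\infty)^K$,
$$c_1(\sigma)>c(\sigma).$$

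Both theorems allow known variances and arbitrary recommendation rules. They are proved in Appendices D and E.

## 4 The Screen-and-Simulate Strategy

The *Screen-and-Simulate* (SS) strategy removes clearly inferior arms and then plays a small Gaussian game, using batch means as observations.

### 4.1 The Target Rule

A feedback rule takes the place of a target ratio. Given $n>K$, a set $A'$ of arms and variances $(s_a^2)_{a\in A'}$, consider Gaussian arms whose mean vector lies in the finite grid
$$\big(n^{-4}\mathbb Z\cap[-2n,2n]\big)^{A'}.$$
Fix an $n$-draw strategy $\delta_{n,A',s}$ whose maximal regret on this grid is within $n^{-2}$ of the smallest possible. This is a zero-sum game with finitely many choices for nature. The best response to a prior is given by backward induction.

### 4.2 The SS Strategy

Let $m=\lfloor T/(n+K)\rfloor$.

1. **Screening.** Draw each arm $m$ times. Let $X_a$ be $\sqrt m$ times its sample mean, and $\hat v_a$ its sample variance. Put $X_*=\max_aX_a$ and $A'=\{a:X_a\ge X_*-n\}$. Let $s_a^2$ be the least multiple of $1/n$ that is at least $\hat v_a+1/n$.
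2. **Simulation.** Run $\delta_{n,A',s}$. Whenever it requests arm $a$, draw that arm $m$ times and report
$$\sqrt m\,(\text{batch mean})-X_*+\sqrt{s_a^2-\hat v_a}\;\xi,$$
with a fresh $\xi$.
3. **Recommendation.** Return the arm chosen by $\delta_{n,A',s}$.

Leftover draws are added to the last batch and ignored. The strategy has $n+1$ stages and does not use $\sigma$, $M$, $\gamma$ or $A$.

## 5 Asymptotic Minimax Optimality of the SS Strategy

**Theorem 5.1.** Let $n=n_T\to\infty$ with $n_T=O(\log T)$. For all $\sigma,M,\gamma$ and $A$,
$$\lim_{T\to\infty}\mathcal R_T(\delta^{\rm SS},A)=c(\sigma_A).$$

Call a strategy *locally asymptotically minimax* if $\mathcal R_T(\delta,A)\to c(\sigma_A)$ for every $A$. This asks for optimality near every pattern of ties for the best arm.

**Corollary 5.2.** Let $K\ge3$, fix any $\sigma$, and let $(B_T)$ be positive integers. A locally asymptotically minimax strategy with at most $B_T$ stages exists if and only if $B_T\to\infty$. Moreover, no strategy with a target allocation ratio on $[K]$ attains the unrestricted minimax constant $c(\sigma)$.

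*Proof.* If $B_T\to\infty$, apply Theorem 5.1 with $n_T=\min\{B_T-1,\lfloor\log T\rfloor\}$. If $B_T\le B$ infinitely often, apply Theorems 3.3 and 3.4 with $|A|=3$. The last claim follows from Theorems 3.3 and 3.5. ∎

## 6 Discussion and Related Work

### 6.1 Minimax Regret and Limit Experiments

Gaussian limits of treatment choice problems and adaptive experiments are developed by Hirano and Porter (2009, 2023), Che and Namkoong (2023), Kuang and Wager (2024) and Adusumilli (2025). Our reduction to a Gaussian game follows this approach. The principal new results are the strict gaps.

Kato (2024) treats two arms with unknown variances, and Kato (2025) studies minimax optimality of two-stage strategies for general $K$. By Theorem 3.4, no two-stage strategy attains the exact constant for three Gaussian arms.

Our proofs use Wald's minimax theory and the Hunt–Stein invariance argument (see Le Cam, 1986). Lemma C.1 is a local form of the one-step value-of-information calculation of Gupta and Miescke (1996) and Frazier et al. (2009).

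### 6.2 The Value of Adaptivity

Imbens, Qin and Wager (2025) show that two-batch elimination improves on the large-deviation exponent of uniform sampling for $K\ge3$ Gaussian arms with equal variances. Degenne (2023) and Goldberger (2026) give impossibility results for exponents. These results concern fixed gaps, whereas worst-case regret is governed by gaps of order $T^{-1/2}$.

Agarwal et al. (2017) show that order-optimal selection needs a growing number of rounds as $K\to\infty$. For the exact constant, Theorem 3.4 shows that no fixed number suffices already at $K=3$.

### 6.3 Limitations

We give no closed form for $c(\sigma)$ when $K\ge3$, and we do not claim that the target rule is cheap to compute. The gap in Theorem 3.4 is positive and $O(1/B)$, but we do not determine its order. For $K\ge4$, the necessity in Corollary 5.2 comes from three-way ties. Whether $c_B(\sigma)>c(\sigma)$ for all $B\ge2$ when four or more arms contend is left open.

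## 7 Conclusion

The exact variance-dependent minimax constant of fixed-budget BAI is attainable without knowing the variances. With two contending arms, a fixed allocation attains it. With three, no fixed allocation and no bounded number of stages does, while an arbitrarily slowly growing number of stages suffices.

## Appendix A. Preliminaries, and Proofs of Proposition 3.2 and Theorem 3.3

Every design has finitely many stages. We use two elementary operations.

- *Scaling.* A unit-budget design with risk $R(\mu)$ gives a budget-$t$ design with risk $t^{-1/2}R(\sqrt t\mu)$.
- *Discarding.* A design may sample more than it uses, because the parts of a Gaussian sum can be simulated from the sum without knowing $\mu$.

Together they give
$$c(\sigma')\le c(\sigma)\max_a\sigma'_a/\sigma_a.\tag{1}$$

Let $p^k$ and $S^k$ be the sums of the allocations and of the observations through stage $k$, and let $(p,S)$ be their terminal values. Identify a design with the law, under $\mu=0$, of its record $(p^1,S^1,\dots,p^B,S^B,\hat a)$. Relative to this law, the law under $\mu$ has density
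$$\Lambda_\mu(p,S)=\exp\Big(\langle S,\mu\rangle-\tfrac12\sum_ap_a\mu_a^2\Big),\qquad \mathbb E_0\Lambda_\mu^2\le\exp\big(\max_a\mu_a^2/\sigma_a^2\big).$$
In particular, recommendation probabilities and risks are continuous in $\mu$.

A design is *invariant* if, for all $\mu$ and $\theta$, its record under $\mu+\theta\mathbf 1$, with each $S^k$ replaced by $S^k-\theta p^k$, has the law of its record under $\mu$.

**Lemma A.1.** The value $c_B(\sigma)$ is finite and is attained by an invariant design. It equals the supremum, over finitely supported priors, of the least $B$-stage Bayes risk. Also $c_B(\sigma_A)\le c_B(\sigma)$.

*Proof.* Equal sampling followed by the empirically best arm has bounded risk.

The laws of $B$-stage designs form a tight family. They are characterized by closed constraints on the $p^k$ and by the identities
$$\mathbb E_0\Big[\psi\cdot\Big(e^{i\langle\lambda,S^k-S^{k-1}\rangle}-e^{-\sum_a\lambda_a^2u_a^k/2}\Big)\Big]=0,$$
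where $\psi$ is any bounded continuous function of $u^k$ and the record before stage $k$. The family is therefore convex and weakly compact.

By the second-moment bound, $R_D(\mu)$ is affine and continuous in $D$. Attainment follows by compactness, and the formula in terms of priors by the minimax theorem.

The recentering maps in the definition of invariance are commuting continuous affine maps. They preserve the compact convex set of minimax designs. The Markov–Kakutani theorem gives a common fixed point, which is an invariant minimax design.

For the last claim, fix finitely many mean vectors on $A$. Simulate the other arms with means below all their coordinates, and replace any recommendation outside $A$ by a fixed arm of $A$. This does not increase the risk on the finite set, and finite sets determine $c_B(\sigma_A)$. ∎

**Lemma A.2.**

1. A design with bounded risk has $p>0$ almost surely and recommends every arm with positive probability.
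2. For two arms, $c_B(\sigma)=c(\sigma)=\kappa(\sigma_1+\sigma_2)$.
3. For $K\ge3$, $c_B(\sigma)>\kappa\max_{i\ne j}(\sigma_i+\sigma_j)$.

*Proof.* On $\{p_a=0\}$ we have $\Lambda_{\pm Le_a}=1$. Hence $R_D(Le_a)+R_D(-Le_a)\ge L\,\mathbb P_0(p_a=0)$. If arm $a$ is never recommended, then $R_D(Le_a)=L$. Letting $L\to\infty$ proves part 1.

The remaining parts use the two-point prior of Adusumilli (2022). Let $x_0$ maximize $x\Phi(-x)$. Give equal weight to $(\mu_i,\mu_j)=\pm x_0(\sigma_i,-\sigma_j)$, and fix all other means below $-x_0\max_a\sigma_a$. The log-likelihood ratio is $2x_0(\sigma_iS_i-\sigma_jS_j)$.

Supply extra observations until $\sigma_i^2p_i+\sigma_j^2p_j=1$. Then $\sigma_iS_i-\sigma_jS_j\sim\mathcal N(\pm x_0,1)$, whatever the design. So the average error probability is at least $\Phi(-x_0)$. An error costs at least $x_0(\sigma_i+\sigma_j)$, and strictly more if a third arm is recommended.

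With part 1 and attainment, this proves part 3. It also gives the lower bound in part 2. The Neyman allocation estimates $\mu_1-\mu_2$ with standard deviation $\sigma_1+\sigma_2$ and attains that bound. ∎

**Proof of Proposition 3.2.** An $n$-draw Gaussian strategy is an $n$-stage design with budget $n$, so $c_n\le\sqrt n\,r_n$.

Conversely, take a design with budget $n-K$. View the partial sums of each arm as a Brownian motion with drift observed at integer times, and interpolate by independent Brownian bridges. Serving the design's requests then takes $\lceil\sigma_a^2p_a\rceil$ draws of arm $a$, and at most $n$ draws in all. Hence $r_n\le c/\sqrt{n-K}$. ∎

**Proof of Theorem 3.3.** Take Gaussian arms with variances $\sigma_a^2$ and means $\theta+h_a/\sqrt T$ on $A$, with $h$ in a finite set. Fix the other means low enough that all these models lie in $\mathcal P_A$ and the other arms are worse than every arm of $A$. Simulate those arms as in Lemma A.1.

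A batch of $N$ draws $Y_1,\dots,Y_N$ of arm $a\in A$ corresponds to $u_a=N/(T\sigma_a^2)$ and to the sufficient statistic $\sum_l(Y_l-\theta)/(\sqrt T\sigma_a^2)$. A $B$-stage strategy thus gives a $B$-stage design on $A$ with risk at most $\mathcal R_T(\delta,A)$ on the finite set. Lemma A.1 proves part 2, and $B=T$ gives part 1.

For part 3, make the same reduction around the model that defines the target ratio. It applies to each fixed $h$ for all large $T$. The terminal $p$ converges in probability to a constant $\bar p$ with $\|\bar p\|\le1$. Since
$$\mathbb E_0\exp\Big(i\langle\lambda,S\rangle+\tfrac12\sum_a\lambda_a^2p_a\Big)=1,$$
$S$ converges in law to $\sqrt{\bar p}\,\xi$.

Take a subsequence attaining $\liminf_T\mathcal R_T(\delta,A)$ along which $(p,S,\hat a)$ converges in law. The limit is a one-stage design, and the risks converge at every $h$ by uniform integrability. ∎

## Appendix B. A Least Favorable Prior and Bayes Optimality

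In Appendices B and C, write $c=c(\sigma)$ and assume
$$K\ge3,\qquad c>c^-:=\max_{|A|=K-1}c(\sigma_A).\tag{2}$$
Let $H=\{\nu:\sum_a\nu_a=0\}$ and $\operatorname{osc}\mu=\max_a\mu_a-\min_a\mu_a$.

**Lemma B.1.** There is a probability measure $\pi$ on $H$ with finite first moment such that $\int R_D\,d\pi\ge c$ for every invariant design $D$.

*Proof.* Project the priors of Lemma A.1 onto $H$. This gives priors $\pi_B$ with $\int R_D\,d\pi_B\ge c-1/B$ for every invariant $D$ with at most $B$ stages.

For large $L$, put $\eta=L^{-3/2}$ and consider the following invariant design. Spend $\eta$ on a pilot with equal precision on all arms, obtaining estimates $x$. If $\operatorname{osc}x>L$, discard the arm with the lowest estimate. On the remaining arms, run an invariant design within $\eta$ of minimax, scaled to budget $1-\eta$.

A best arm $*$ is discarded only if $x_b-x_*>L$ for some $b$. In that case the best available mean falls by at most $\Delta_b=\mu_*-\mu_b$. The expected fall is at most
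$$\sum_b\Delta_b\exp\Big(-\frac{\eta(L+\Delta_b)^2}{4\sum_a\sigma_a^2}\Big)=O(\eta),$$
uniformly in $\mu$. If $\operatorname{osc}\mu\ge L$, an arm is discarded with probability at least $1/2$. The risk is therefore at most
$$c+O(\eta)-\tfrac12(c-c^-)\,1\{\operatorname{osc}\mu\ge L\}.$$

It follows that $\limsup_B\pi_B(\operatorname{osc}\nu\ge L)=O(L^{-3/2})$. So $(\pi_B)$ is tight, and a subsequential limit $\pi$ has a finite first moment. Weak convergence proves the claim for designs with bounded risk.

For a general invariant $D$, use the same pilot. Follow it by the scaled $D$ if $\operatorname{osc}x\le L$, and by a scaled invariant design of bounded risk otherwise. The resulting risk is bounded for each $L$. It is at most $\operatorname{osc}\mu$ and tends to $R_D$ pointwise as $L\to\infty$. Dominated convergence completes the proof. ∎

### B.1 Value Functions

Let $\Pi$ be the image of $\pi\otimes\text{Lebesgue}$ under $(\nu,\theta)\mapsto\mu=\nu+\theta\mathbf 1$. A *state* is a pair $z=(p,S)$ with $0\le p\ne0$, $\|p\|\le1$, and $S_a=0$ whenever $p_a=0$. Completing the square gives
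$$\int|\nu|\Lambda_\mu(z)\,d\Pi\le C\Big(\sum_ap_a\Big)^{-1/2}\exp\Big(\sum_{a:p_a>0}\frac{S_a^2}{2p_a}\Big).\tag{3}$$
Define
$$F_a(z)=\int\nu_a\Lambda_\mu(z)\,d\Pi,\qquad F_*=\max_aF_a.$$

A *continuation* at $z$ is a design $D$ with budget $1-\|p\|$. Its value is
$$J_D(z)=\int\mathbb E^D_\mu[\nu_{\hat a}]\,\Lambda_\mu(z)\,d\Pi.$$
Equivalently, $J_D(z)$ is the expectation under $\mu=0$ of $F_{\hat a}$ at the terminal state reached from $z$. Let $W(z)=\sup_DJ_D(z)$.

A *target* at $z$ is a vector $p^*\ge p$ with $\|p^*\|=1$. The best one-stage continuation that samples $p^*-p$ has value
$$U_{p^*}(z)=\mathbb EF_*\big(p^*,S+\sqrt{p^*-p}\,\xi\big)\le W(z).$$
We call $p^*$ *optimal at $z$* if equality holds. We need four facts.

**(V1)** The function $F_a$ satisfies $\mathbb EF_a(p+u,S+\sqrt u\,\xi)=F_a(p,S)$. So does $U_{p^*}$ when $p+u\le p^*$.

**(V2)** For fixed $p$, the $J_D$ are equicontinuous in $S$, because
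$$|J_D(z)-J_D(z')|\le\int|\nu|\,|\Lambda_\mu(z)-\Lambda_\mu(z')|\,d\Pi.$$
Thus $W$ and $U_{p^*}$ are continuous in $S$. Both are bounded in absolute value by (3). By scaling continuations, $W$ is lower semicontinuous on the states with $\|p\|<1$ and a given support of $p$. Hence it is measurable.

**(V3)** We have $\mathbb EW(p+u,S+\sqrt u\,\xi)\le W(p,S)$. Indeed, by (V2), finitely many continuations are nearly optimal on any compact set of outcomes. The remaining outcomes contribute arbitrarily little, by integrability. We call the stage $u$ *optimal at $z$* if equality holds.

**(V4)** Replacing $S$ by $S+\theta p$ multiplies $F_a$, $U_{p^*}$ and $W$ by the same factor, $\exp(\theta\sum_aS_a+\theta^2\sum_ap_a/2)$. This follows from the translation invariance of $\Pi$.

### B.2 Consequences of Optimality

Let $g$ be the standard normal density and $\hat\theta(z)=\sum_aS_a/\sum_ap_a$. For an invariant design, let $z_1$ be the state after its first nonzero stage. Invariance gives
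$$\mathbb E_{\nu+\theta\mathbf 1}[\nu_{\hat a}\,g(\hat\theta(z_1))]=\mathbb E_\nu[\nu_{\hat a}\,g(\hat\theta(z_1)+\theta)].$$
Integrating over $\theta$ and $\nu$ yields the *reward* of the design:
$$\int\mathbb E_\nu[\nu_{\hat a}]\,d\pi=\mathbb E_0\big[g(\hat\theta(z_1))\,F_{\hat a}(\text{terminal state})\big].\tag{4}$$
By Lemma B.1, the reward is at most $\Gamma_*:=\int\max_a\nu_a\,d\pi-c$.

For $p\neq0$, put $\Gamma(p)=\mathbb E[g(\hat\theta(z))W(z)]$ with $z=(p,\sqrt p\,\xi)$. Choose nearly optimal continuations as in (V3), as a function of $S-\hat\theta p$, and apply them to data recentered by $\hat\theta$. The resulting designs are invariant. By (V4) and (4), $\Gamma(p)\le\Gamma_*$.

**Lemma B.2.** Suppose an invariant design has maximal risk $c$. Then, almost surely, its first nonzero stage $p$ satisfies $\Gamma(p)=\Gamma_*$, every later stage is optimal at its starting state, and $F_{\hat a}=F_*$ at the end.

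*Proof.* The reward is at least $\Gamma_*$. Bound the right side of (4) using $F_{\hat a}\le F_*$, then (V3) stage by stage, and finally $\Gamma(p)\le\Gamma_*$. Since $g>0$, each inequality must be an equality almost surely. ∎

**Lemma B.3.** Suppose $p^*$ is optimal at $(p,S)$, and let $I=\{a:p_a<p_a^*\}$. Then $p^*$ is optimal at every state $(p',S')$ with $p\le p'\le p^*$ and $S'=S$ outside $I$. It is also optimal at the translates $(p',S'+\theta p')$.

*Proof.* First suppose $p'_a>p_a$ for all $a\in I$. With $z'=(p',S+\sqrt{p'-p}\,\xi)$,
$$W(p,S)\ge\mathbb EW(z')\ge\mathbb EU_{p^*}(z')=U_{p^*}(p,S)=W(p,S).$$
So $W=U_{p^*}$ at almost every admissible $S'$, and at all of them by (V2).

In general, we may assume $p'\ne p^*$. Put $z_\eta=(p'+\eta(p^*-p'),S')$ and let $\eta\downarrow0$. The first case applies to $z_\eta$. Moreover, $|\nu|\Lambda_\mu(z_\eta)$ increases to $|\nu|\Lambda_\mu(z_0)$, and so converges in $L^1(\Pi)$.

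Scaling continuations gives $W(z_0)\le\liminf W(z_\eta)$. Discarding gives $\limsup U_{p^*}(z_\eta)\le U_{p^*}(z_0)$. Thus $p^*$ is optimal at $z_0$. Translates are covered by (V4). ∎

## Appendix C. Geometry of the Final Recommendation

Fix $p^*>0$ with $\|p^*\|=1$. Each $F_a(p,S)$ is smooth for $p>0$ and entire in $S$.

Call arms $i,j$ *equivalent* if $\nu_i=\nu_j$ $\pi$-almost surely. For inequivalent arms, $F_{ij}=F_i-F_j$ satisfies
$$(\partial_{S_i}-\partial_{S_j})F_{ij}=\int(\nu_i-\nu_j)^2\Lambda_\mu\,d\Pi>0.\tag{5}$$

A point $S^0$ is a *wall point* if, for some inequivalent $i,j$, we have $F_{ij}(p^*,S^0)=0$ and $F_*(p^*,\cdot)=\max\{F_i,F_j\}(p^*,\cdot)$ near $S^0$. Its *normal* is $f=\nabla_SF_{ij}(p^*,S^0)$. By (5) and (V4),
$$f\ne0,\qquad\sum_ap_a^*f_a=0.\tag{6}$$

**Lemma C.1.** Suppose $|f_b|/\sigma_b>|f_a|/\sigma_a$ at a wall point $S^0$. There is $\eta>0$ such that, for all small $\varepsilon$ and all $|S-S^0|\le\sqrt\varepsilon$, the state $z=(p^*-\varepsilon e_a/\sigma_a^2,S)$ satisfies
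$$W(z)\ge U_{p^*}(z)+\eta\sqrt\varepsilon.$$

*Proof.* Spend the remaining budget $\varepsilon$ on arm $l\in\{a,b\}$, and then recommend the better of $i$ and $j$. Write $\max\{F_i,F_j\}=(F_i+F_j+|F_{ij}|)/2$. By (V1) and Taylor expansion at $(p^*,S^0)$, the value is
$$\tfrac12(F_i+F_j)(z)+\tfrac12\mathbb E\big|\langle f,S-S^0\rangle+\sqrt\varepsilon\,f_l\xi/\sigma_l\big|+O(\varepsilon).$$
Outcomes outside a fixed neighborhood of $S^0$ contribute an exponentially small amount, by (3). For the same reason, the display with $l=a$ equals $U_{p^*}(z)+O(\varepsilon)$.

Finally, $\mathbb E|x+s\xi|$ is continuous and strictly increasing in $|s|$. Since $x=\langle f,S-S^0\rangle/\sqrt\varepsilon$ is bounded, choosing $l=b$ gains a fixed multiple of $\sqrt\varepsilon$. ∎

**Lemma C.2.** Let $\Omega\subseteq\mathbb R^K$ be open and convex, and suppose the normals at its wall points have finitely many directions. Then finitely many hyperplanes with those normals cut $\Omega$ into cells, on each of which $F_*(p^*,\cdot)=F_l(p^*,\cdot)$ for a single arm $l$.

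*Proof.* For inequivalent $i,j$, let $Z_{ij}=\{S:F_{ij}(p^*,S)=0\}$. This set is empty unless $\nu_i-\nu_j$ takes both signs with positive probability. In that case, $F_{ij}$ increases from $-\infty$ to $\infty$ along every line in direction $e_i-e_j$. By (5), $Z_{ij}$ is the graph of a real-analytic function over a whole hyperplane.

Two such graphs either coincide or meet in a set of zero $(K-1)$-dimensional Hausdorff measure. Let $N$ be the closed null set formed by the intersections of distinct graphs.

Near a wall point in $\Omega$ for the pair $i,j$, every point of $Z_{ij}$ is a wall point. The normal direction is continuous and finitely valued there, hence constant. So $Z_{ij}$ is locally flat, and by analyticity it is a hyperplane.

Remove all these hyperplanes, and let $C$ be one of the resulting cells. Near a point of $C\setminus N$ there is at most one graph, and on each side of it the maximizing equivalence class is constant. The two classes agree, since otherwise the point would be a wall point.

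Thus the class is locally constant on $C\setminus N$. This set is connected and dense in $C$, because a closed set of zero $(K-1)$-dimensional measure does not disconnect a domain. Continuity finishes the proof. ∎

Call $p^*$ a *Bayes allocation* if sampling $p^*$ in one stage and maximizing $F_a$ has $\pi$-risk $c$. By (4) and (V1), the reward of this design is
$$\mathbb E[g(\hat\theta(z))U_{p^*}(z)],\qquad z=(p,\sqrt p\,\xi),\tag{7}$$
for any nonzero $p\le p^*$.

**Lemma C.3.** If $p^*>0$ is a Bayes allocation, then at every wall point $|f_a|/\sigma_a$ is the same positive number for all $a$.

*Proof.* Take $p=p^*/2$ in (7). Since $\Gamma(p)\le\Gamma_*$, the target $p^*$ is optimal at $(p,S)$ for almost every $S$. By Lemma B.3, it is optimal at $(p^*-\varepsilon e_a/\sigma_a^2,S)$ for every $a$, every $S$ and all small $\varepsilon$. Apply Lemma C.1 and (6). ∎

## Appendix D. Proof of Theorem 3.4

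Let $K=3$, and suppose that $c_B(\sigma)=c(\sigma)=c$. By Lemma A.2,
$$c>\kappa\max_{i\ne j}(\sigma_i+\sigma_j)=c^-.\tag{8}$$
So (2) holds. We show that a positive Bayes allocation exists, and that this contradicts (8).

### D.1 Merging Stages

**Lemma D.1.** Suppose a nonzero stage on a single arm is optimal at a state $z$. Suppose also that after almost every outcome of this stage, some positive target is optimal. Then a positive target is optimal at $z$.

*Proof.* Label the sampled arm $1$. The stage leads to the states $z(y)=(q,S+ye_1)$, $y\in\mathbb R$, with $q_1>0$. By (V1), it suffices to find one positive target that is optimal at every $z(y)$. Let $s=1-\|q\|$. If $s=0$, the only target is $q$, so assume $s>0$.

*Step 1: reduction to two targets.* Suppose one of the given targets exceeds $q$ in coordinate $1$, or in both coordinates $2$ and $3$. Then Lemma B.3 makes it optimal at every $z(y)$. In the second case, we use the translation by $(y/q_1)q$ to move the first coordinate.

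We may therefore assume that the only targets that occur are
$$p^{(2)}=q+se_2/\sigma_2^2,\qquad p^{(3)}=q+se_3/\sigma_3^2.$$
Let $Y_l$ be the closed set of $y$ for which $p^{(l)}$ is optimal at $z(y)$. If only one target occurs, its set is all of $\mathbb R$. Otherwise both targets are positive, so $q>0$, and $Y_2\cup Y_3=\mathbb R$.

Label the arms so that
$$\sigma_2q_2\ge\sigma_3q_3.\tag{9}$$
If $Y_2$ has empty interior, then $Y_3=\mathbb R$ and we are done. So let $I\subseteq Y_2$ be an open interval. Put $p^*=p^{(2)}$ and
$$\Omega=\{S+ye_1+xe_2+\theta q:\ y\in I,\ x,\theta\in\mathbb R\}.$$
This is an open convex set, invariant under translation along $e_2$ and $p^*$. By Lemma B.3, $p^*$ is optimal at $(q,S')$ for all $S'\in\Omega$. We will show that $Y_2=\mathbb R$.

*Step 2: the walls in $\Omega$ are parallel.* By (V4), it suffices to consider a wall point $S^0=S+y_0e_1+x_0e_2$ with $y_0\in I$. Let $f$ be its normal. By Lemma B.3, $p^*$ is optimal at $(p^*-\varepsilon e_2/\sigma_2^2,S^0)$ for small $\varepsilon$. Lemma C.1 gives
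$$|f_2|/\sigma_2\ge\max\{|f_1|/\sigma_1,\ |f_3|/\sigma_3\}.\tag{10}$$

We claim that $|f_1|/\sigma_1=|f_2|/\sigma_2$. Consider the state shortly before the end of the stage on arm $1$,
$$z_\varepsilon=(q-\varepsilon e_1/\sigma_1^2,\ S+y_0e_1).$$
Split the optimal stage in two and apply (V3) to each part. This shows that completing the stage is optimal at almost every intermediate state. By continuity, it is optimal at $z_\varepsilon$. Since $W=U_{p^*}$ at $z(y)$ for $y\in I$, the bound (3) gives
$$W(z_\varepsilon)=\mathbb EW\big(z(y_0+\sqrt\varepsilon\,\xi/\sigma_1)\big)=U_{p^*}(z_\varepsilon)+o(\varepsilon).\tag{11}$$

Alternatively, from $z_\varepsilon$ we can first spend $s$ on arm $2$. This leads to
$$\big(p^*-\varepsilon e_1/\sigma_1^2,\ S+y_0e_1+\sqrt s\,\xi e_2/\sigma_2\big).$$
The second component is within $\sqrt\varepsilon$ of $S^0$ with probability at least a constant times $\sqrt\varepsilon$. If $|f_1|/\sigma_1<|f_2|/\sigma_2$, then Lemma C.1, (V1), (V3) and $W\ge U_{p^*}$ give
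$$W(z_\varepsilon)\ge U_{p^*}(z_\varepsilon)+\eta'\varepsilon$$
for some $\eta'>0$. This contradicts (11) and proves the claim.

If $f_1/\sigma_1=f_2/\sigma_2$, then (6) and (10) imply $\sigma_3q_3\ge\sigma_1q_1+\sigma_2p_2^*$, contrary to (9). Hence $f_1/\sigma_1=-f_2/\sigma_2\ne0$. Together with (6), this determines the direction of $f$.

By Lemma C.2, there is an arm-valued step function $l$ on $\mathbb R$ such that
$$F_*(p^*,S')=F_{l(\langle f,S'\rangle)}(p^*,S')\qquad(S'\in\Omega).$$
If $\Omega$ has no wall point, take $l$ constant and $f=e_2$.

*Step 3: analytic continuation.* Put $u=s/\sigma_2^2$. For every $S'\in\mathbb R^3$, define
$$\widetilde U(S')=\mathbb EF_{l(\langle f,S'+\sqrt u\,\xi e_2\rangle)}\big(p^*,S'+\sqrt u\,\xi e_2\big).$$
Then $\widetilde U\le U_{p^*}(q,\cdot)$ everywhere, and $\widetilde U=W(q,\cdot)$ on $\Omega$.

The function $\widetilde U$ is real analytic. To see this, use $t=\langle f,S'+\sqrt u\,\xi e_2\rangle$ as the variable of integration, which is possible because $f_2\ne0$. We obtain finitely many integrals over fixed intervals, with integrands entire in $S'$. By (3), applied to real parts, and because $u<p_2^*$, the integrands have Gaussian decay in $t$, locally uniformly in complex $S'$.

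Now let $y\in Y_3$, and consider the line $S'(x)=S+ye_1+xe_3$. By Lemma B.3,
$$W(q,S'(x))=U_{p^{(3)}}(q,S'(x))\qquad\text{for all }x.$$
The right side is a Gaussian convolution in $x$. It is real analytic by (3), since $q_3>0$.

Because $q_1>0$, the vector $e_3$ is not in the span of $e_2$ and $q$. The line therefore meets $\Omega$ in a nonempty open interval. On that interval $W(q,S'(x))=\widetilde U(S'(x))$, so the identity holds for all $x$. At $x=0$ it gives $W(z(y))\le U_{p^*}(z(y))$. Thus $Y_3\subseteq Y_2$, and $Y_2=\mathbb R$. ∎

Take an invariant $B$-stage design with maximal risk $c$, and split each stage into single-arm stages. Its terminal allocation is positive by Lemma A.2, and Lemma B.2 applies to it.

Apply Lemma D.1 backward from the terminal state. Almost surely, some positive target $p^*$ is optimal at the first state $z_1=(p,S)$, and $\Gamma(p)=\Gamma_*$. Fix such a state and target.

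Only one coordinate of $p$ is nonzero, so all states with this $p$ are translates of $z_1$. By (V4), $p^*$ is optimal at all of them. By (7), $p^*$ is a Bayes allocation.

### D.2 Reduction to Two-Arm Problems

By Lemma C.3, every wall normal for $p^*$ is a multiple of a vector
$$f=(\pm\sigma_1,\pm\sigma_2,\pm\sigma_3)\quad\text{with}\quad\sum_ap_a^*f_a=0.$$
The last condition says that one of the three positive numbers $\sigma_ap_a^*$ is the sum of the other two. So $f$ is unique up to sign.

Lemma C.2 now shows that the Bayes recommendation depends only on $t=\langle f,S\rangle$. Let it change from $l_{k-1}$ to an inequivalent arm $l_k$ at $t_k$, where $t_1<\dots<t_r$. If there are no walls, take $r=0$.

The zero set of $F_{l_k}-F_{l_{k-1}}$ is a connected analytic graph containing the plane $\{t=t_k\}$, so it equals that plane. The function therefore has the sign of $t-t_k$. By (5), $\Delta_k:=f_{l_k}-f_{l_{k-1}}>0$. Also
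$$F_*=F_{l_0}+\sum_{k=1}^r(F_{l_k}-F_{l_{k-1}})_+.$$

The posterior laws proportional to $\Lambda_\mu(p^*,S)\,d\Pi$ form an exponential family with natural parameter space $\mathbb R^3$. The means of such a family fill the relative interior of the convex hull of its support (Brown, 1986, Theorem 3.6, applied on the affine hull). Normalizing the last identity and taking limits gives
$$\max_a\nu_a=\nu_{l_0}+\sum_k(d_k)_+\quad\text{on }\operatorname{supp}\pi,\qquad d_k=\nu_{l_k}-\nu_{l_{k-1}}.$$
The regret of the Bayes recommendation is therefore
$$\sum_{k=1}^r\big[(d_k)_+-d_k\,1\{t>t_k\}\big].\tag{12}$$

Fix $k$, and write $d=d_k$ and $\Delta=\Delta_k$. Since $\sum_ap_a^*f_a^2=1$, we have $t\sim\mathcal N(\tau,1)$ with $\tau=\langle p^*f,\mu\rangle$. Put
$$w=p^*f-(e_{l_k}-e_{l_{k-1}})/\Delta,\qquad\tau_0=\langle w,\mu\rangle=\tau-d/\Delta.$$
The vector $w$ is orthogonal to $f$ and $\mathbf 1$. It is nonzero in the coordinate other than $l_k$ and $l_{k-1}$. Hence $\tau_0$ determines $\mu$ modulo the span of $f$ and $\mathbf 1$.

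We have $\sum_ap_a^*\mu_a^2=\tau^2+\sum_ap_a^*(\mu_a-\tau f_a)^2$. Evaluate $F_{l_k}-F_{l_{k-1}}$ at its zeros $S=t_kp^*f+xw$ and integrate out $\theta$. This gives
$$\mathbb E_\pi\big[d\,e^{t_k\tau-\tau^2/2}\,h(\tau_0)\,e^{x\tau_0}\big]=0\qquad(x\in\mathbb R),$$
where $h$ is a positive Gaussian function. By uniqueness of Laplace transforms,
$$\mathbb E_\pi\big[d\,e^{t_k\tau-\tau^2/2}\,\big|\,\tau_0\big]=0.$$

The quantity $d\,(e^{(t-t_k)d/\Delta}-1)$ is zero or has the sign of $t-t_k$. Since $\tau=\tau_0+d/\Delta$, the same is true of $\mathbb E_\pi[d\,e^{t\tau-\tau^2/2}\mid\tau_0]$. So the threshold $t_k$ minimizes the expectation of the $k$th term of (12) even when $\tau_0$ is revealed.

It is thus at least as good as the threshold $\tau_0$, whose expected loss at any $\mu$ is
$$\Delta\,|\tau-\tau_0|\,\Phi(-|\tau-\tau_0|)\le\kappa\Delta.$$
Summing over $k$ gives
$$c\le\kappa\sum_{k=1}^r\Delta_k\le\kappa\max_{i\ne j}(\sigma_i+\sigma_j),$$
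because the sum telescopes. This contradicts (8). ∎

## Appendix E. Proof of Theorem 3.5

Choose a minimal set $A$ with $c(\sigma_A)=c(\sigma)$. It has at least two elements, since $c(\sigma)>0$. If $|A|=2$, Lemma A.2 gives the result. Otherwise, since $c_1(\sigma)\ge c_1(\sigma_A)$, we may assume that $A=[K]$. Then (2) holds.

Suppose $c_1(\sigma)=c$, and take an invariant one-stage design with maximal risk $c$. By Lemmas A.2 and B.2, its possibly random allocation $p^*$ is almost surely a positive Bayes allocation, and its recommendation maximizes $F_a$.

For each rational vector $\nu$ with a unique best arm, the error probability at $2^k\nu$ is $O(2^{-k})$, because the risk is bounded. These probabilities are summable, and the law of $p^*$ does not depend on the means. We can therefore fix a value of $p^*$ with the above properties for which the conditional error probabilities tend to zero for all such $\nu$.

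By Lemmas C.2 and C.3, finitely many hyperplanes cut $\mathbb R^K$ into cells. On each cell, the recommended equivalence class is constant almost everywhere. Each normal $f$ has all coordinates nonzero.

As $c>0$, there are inequivalent arms $i,j$. Since $K\ge3$, we can choose $\nu^0$ such that
$$\nu^0_i=\nu^0_j>\max_{a\ne i,j}\nu^0_a,\qquad\langle f,p^*\nu^0\rangle\ne0\ \text{ for each of these normals}.$$

Under $2^k\nu$, we have $2^{-k}S\to p^*\nu$ in probability. For all $\nu$ near $\nu^0$, the observation therefore falls in one and the same cell with probability tending to one. Some rational $\nu$ near $\nu^0$ have unique best arm $i$, and others have unique best arm $j$. So both arms belong to the class recommended on that cell, a contradiction. ∎

## Appendix F. Proof of Theorem 5.1

All estimates are uniform over $\mathcal P_A$. Put $h=\sqrt m\,\mu$ and measure regret in units of $h$. Let $\zeta=\max_a|X_a-h_a|$, so that $\mathbb E\zeta^2\le\sum_a\sigma_a^2$.

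**Step 1: screening.** Every arm of $A'$ has gap at most $n+2\zeta$. The event $\{\zeta>n/2\}$ thus contributes at most
$$\mathbb E[4\zeta;\ \zeta>n/2]\le\frac8n\sum_a\sigma_a^2.$$
On its complement, the best arm belongs to $A'$, all gaps in $A'$ are at most $2n$, and $h_a-X_*\in[-2n,2n]$ for $a\in A'$. Also $A'\subseteq A$ once $\gamma\sqrt m>2n$.

**Step 2: Gaussian approximation.** Let $v_a$ be the true variance of arm $a$. By the fourth-moment bound, $\max_a|\hat v_a-v_a|\le m^{-1/4}$ with probability $1-O(m^{-1/2})$. Condition on a screening outcome with this property and with $\zeta\le n/2$. For large $T$, we then have $1/n\le s_a^2\le\sigma_a^2+3/n$.

The added noise has variance at least $1/n$. Convolving any indicator function with its density gives a function whose third derivative is $O(n^{3/2})$. Apply Lindeberg's replacement argument, and then compare the two Gaussian variances. Each reported value is within
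$$O\big(n^{3/2}m^{-1/2}+n\,m^{-1/4}\big)$$
of $\mathcal N(h_a-X_*,s_a^2)$ in total variation.

There are $n$ reports, the loss is at most $2n$, and $n=O(\log T)$. Replacing the reports by exact Gaussians therefore changes the regret by $o(1/n)$. The exceptional event for the variances also contributes $o(1/n)$.

**Step 3: the Gaussian game.** By Proposition 3.2, the regret of $\delta_{n,A',s}$ on its grid is at most $c(s)/\sqrt{n-K}+n^{-2}$. Here $c(s)=0$ if $|A'|=1$.

Moving the means to the nearest grid point changes each by at most $n^{-4}$. The Kullback–Leibler divergence between the two runs is at most $n^{-6}/2$. By Pinsker's inequality, the regret changes by $O(n^{-2})$.

Finally, Lemma A.1 and (1) give $c(s)\le(1+O(1/n))\,c(\sigma_A)$. Combining the three steps,
$$\mathcal R_T(\delta^{\rm SS},A)\le\sqrt{\frac Tm}\left(\frac{(1+O(1/n))\,c(\sigma_A)}{\sqrt{n-K}}+O(1/n)\right)\longrightarrow c(\sigma_A).$$
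Theorem 3.3 gives the matching lower bound. ∎
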